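\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{graphicx}
\newcommand{\hb}{\hfill $\Box$}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{Easy and hard trees for the sum of root-leaf distance interdiction problem with cardinality constraint under unit $l_1$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Easy and hard trees for root-leaf distance interdiction}
\institute{}
\maketitle

\begin{abstract}
The congestion of a rooted supply network can be measured by its sum of root-leaf distance (SRD). We consider the problem of maximizing the SRD by upgrading at most $N$ edges within a budget, and the corresponding minimum cost problem, under the unit $l_1$ norm. We ask how their complexity depends on the shape of the tree. The leaf count of an edge is the number of leaves below it. Suppose that the tree has $n$ edges and $d$ distinct leaf counts. Using a recent integer programming algorithm, we solve both problems in time $2^{O(d)}$ times a polynomial, and hence in polynomial time on complete binary trees. Our main result is a converse. On every tree with $f$ leaf counts $a$ that each occur at least $a$ times, the problems encode arbitrary Subset Sum instances with $\Omega(f/\log^6 n)$ numbers. Thus every tree has a subdivision with at most $n^2$ edges that encodes $\Omega(d/\log^6 n)$ numbers, and almost every binary tree encodes $\Omega(n^{1/3}/\log^6 n)$ numbers. The decision problem is already $\NP$-complete, in the weak sense, on trees of height two.
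\keywords{Network interdiction \and Tree \and Cardinality constraint \and Unit $l_1$ norm \and Continuous knapsack \and Unit fractions}
\subclass{90C27 \and 90C35 \and 68Q17}
\end{abstract}

\section{Introduction}\label{intro}

In an interdiction problem by upgrading edges, a leader lengthens some links of a network in order to slow down its user. If the network is a tree that joins one facility to many terminals, the total delay is the sum of the root-leaf distances. The leader typically has two resources: a number of teams, each of which can work on one link, and a stock of material which the teams share. We study the simplest such model, in which a unit of material adds a unit of length wherever it is spent.

Let $T=(V,E)$ be a tree with root $s$, with $n$ edges and with leaf set $Y:=\{t_1,\dots,t_r\}$. Each edge has a rational weight $w(e)$ and a rational upper bound $u(e)\ge w(e)\ge 0$. Write $P_k$ for the path from $s$ to $t_k$. The sum of root-leaf distance (SRD) is $w(T):=\sum_{t_k\in Y}\sum_{e\in P_k}w(e)$. Let $H(\cdot,\cdot)$ be $0$ if its arguments are equal and $1$ otherwise. Under the unit $l_1$ norm, the SRD interdiction problem on trees with cardinality constraint reads
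\begin{eqnarray}
&\max\limits_{\tilde w}& \tilde w(T)\nonumber\\
\textbf{(SDIPTC$_{u1}$)}& s.t.& \sum_{e\in E}(\tilde w(e)-w(e))\le K,\label{P1}\\
&&\sum_{e\in E}H(\tilde w(e),w(e))\le N,\nonumber\\
&& w(e)\le\tilde w(e)\le u(e),\quad e\in E,\nonumber
\end{eqnarray}
and its minimum cost problem reads
\begin{eqnarray}
&\min\limits_{\tilde w}& \sum_{e\in E}(\tilde w(e)-w(e))\nonumber\\
\textbf{(MCSDIPTC$_{u1}$)}& s.t.& \tilde w(T)\ge D,\label{P2}\\
&&\sum_{e\in E}H(\tilde w(e),w(e))\le N,\nonumber\\
&& w(e)\le\tilde w(e)\le u(e),\quad e\in E.\nonumber
\end{eqnarray}
They have the same decision problem (\textbf{DEC}): given $K$, $D$ and $N$, does some $\tilde w$ satisfy all the constraints of (\ref{P1}) and (\ref{P2})? The binary length of an instance is denoted by $|I|$.

Zhang et al. (2021) \cite{ZGP} studied shortest path interdiction by upgrading edges on trees. For the SRD objective without a cardinality constraint, Zhang et al. (2022) \cite{ZGJQ} gave linear time algorithms under the weighted $l_1$ norm and proved $\NP$-hardness under the weighted Hamming distance. They also showed that the latter case becomes polynomial for unit costs. Li et al. (2023) \cite{LGZYP} introduced the cardinality constraint and gave polynomial algorithms under the weighted $l_\infty$ norm and the weighted bottleneck Hamming distance. Li et al. (2024) \cite{LGJP} added a lower bound on the shortest root-leaf distance and obtained $\NP$-hardness from weighted Hamming costs.

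The complexity results of \cite{LGZYP} are the same for all trees. The shape does not affect hardness under the weighted $l_1$ norm either. With costs $c(e)$, the problem is a cardinality constrained continuous knapsack problem, which de Farias and Nemhauser (2003) \cite{dFN} showed to be $\NP$-hard. The profit-to-weight ratio of an edge is its number of leaves divided by $c(e)$, so arbitrary positive ratios can be placed on any tree.

This argument fails for unit costs. The ratios are then integers between $1$ and $n$, they are dictated by the tree, and only one number per edge remains free. This leads to the question of this paper: \emph{can the shape of the tree take the place of the costs as a source of hardness, and if so, which shapes are hard?} We have found no earlier work on this question, or on the cardinality constrained continuous knapsack problem with prescribed small ratios.

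The answer is expressed by the number $d$ of distinct leaf counts. We solve both problems in $2^{O(d)}\poly(|I|)$ time (Theorem \ref{thm-time}). Our main result, Theorem \ref{thm-main}, embeds Subset Sum in a \emph{prescribed} tree. It requires the leaf counts to be repeated often enough, but makes no assumption on their values. Repetitions can be created by subdividing edges, which does not change $d$. So on subdivisions of any given tree, the exponent $d$ is matched up to a polylogarithmic factor by the size of the embedded Subset Sum instances (Corollary \ref{cor-sub}). Almost every binary tree is hard without any subdivision (Theorem \ref{thm-random}). Table \ref{tab} places these results beside the earlier ones.

Several ingredients come from other work. The algorithm adapts the formulation that Etscheid et al. (2017) \cite{EKMR} used for the knapsack problem with few distinct weights, and it owes its single exponential bound to Luo (2026) \cite{Luo}. The idea of splitting one equation into many by means of prime denominators was used by Wojtczak (2018) \cite{Woj} for knapsack problems with rational data. There the reduction chooses the denominators. Here they have to be extracted from a given set of leaf counts, which is the task of Lemma \ref{lem-pairs}.

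Section \ref{sec2} presents the algorithm, and Section \ref{sec3} proves the hardness results. Section \ref{sec4} works through an example of the reduction. Section \ref{sec5} concludes with the questions that remain.

\begin{table}
\centering
\caption{Earlier results and the results of this paper. Here $f$ is the number of leaf counts $a$ that occur at least $a$ times.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Cost & Cardinality & Trees & Complexity & Ref.\\ \hline
weighted $l_1$ & no & all & $O(n)$ & \cite{ZGJQ}\\ \hline
weighted $l_\infty$, bottleneck Hamming & yes & all & polynomial & \cite{LGZYP}\\ \hline
weighted $l_1$ & yes & any shape & $\NP$-hard & \cite{dFN}\\ \hline
unit $l_1$ & yes & all & $2^{O(d)}\poly(|I|)$ & Thm.~\ref{thm-time}\\ \hline
unit $l_1$ & yes & complete $k$-ary & polynomial & Cor.~\ref{cor-easy}\\ \hline
unit $l_1$ & yes & height two & $\NP$-hard & Thm.~\ref{thm-two}\\ \hline
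unit $l_1$ & yes & any given tree & encodes Subset Sum, $\Omega(f/\log^6n)$ numbers & Thm.~\ref{thm-main}\\ \hline
unit $l_1$ & yes & almost all binary & encodes Subset Sum, $\Omega(n^{1/3}/\log^6n)$ numbers & Thm.~\ref{thm-random}\\ \hline
\end{tabular}}
\end{table}

\section{Solve the problems (SDIPTC$_{u1}$) and (MCSDIPTC$_{u1}$) on trees with few leaf counts}\label{sec2}

In this section we reformulate the two problems with one integer variable for each leaf count, and then identify some trees on which they are easy.

\begin{definition}
As in \cite{ZGJQ,LGZYP}, let $L(e):=\{t_k\in Y\mid e\in P_k\}$. We call $|L(e)|$ the \emph{leaf count} of $e$. Let $A(T)$ be the set of leaf counts of $T$, let $d(T):=|A(T)|$, and let $n_a$ be the number of edges with leaf count $a$. A leaf count $a$ is \emph{frequent} if $n_a\ge a$. The number of frequent leaf counts is denoted by $f(T)$.
\end{definition}

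Put $x:=\tilde w-w$, $\delta:=u-w$ and $\Delta D:=D-w(T)$. For $F\subseteq E$ we write $x(F):=\sum_{e\in F}x(e)$, and similarly for $u$. The upgrade cost is $x(E)$, and the SRD increases by $\sum_{e\in E}|L(e)|x(e)$. We call $x$ \emph{admissible} if $0\le x\le\delta$ and $x$ has at most $N$ nonzero entries.

\subsection{A formulation with $d(T)$ integer variables}

For $a\in A(T)$, number the edges with leaf count $a$ so that $\delta(e_{a,1})\ge\dots\ge\delta(e_{a,n_a})$, and let $U_a(j):=\sum_{i=1}^{j}\delta(e_{a,i})$. The next lemma is the linearization used in \cite{EKMR}.

\begin{lemma}\label{lem-conc}
For every $j\in\{0,\dots,n_a\}$,
$$U_a(j)=\min_{1\le i\le n_a}\big\{U_a(i)+(j-i)\delta(e_{a,i})\big\}.$$
\end{lemma}
\begin{proof}
If $j\ge i$, then $U_a(j)-U_a(i)$ is a sum of $j-i$ terms, each at most $\delta(e_{a,i})$. If $j<i$, then $U_a(i)-U_a(j)$ is a sum of $i-j$ terms, each at least $\delta(e_{a,i})$. This proves ``$\le$'', and equality holds for $i=\max\{j,1\}$. \hb
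\end{proof}

Consider the following constraints on integers $j_a$ and real numbers $y_a$.
\begin{equation}\label{milp}
\begin{aligned}
&0\le y_a\le U_a(i)+(j_a-i)\delta(e_{a,i}), && a\in A(T),\ 1\le i\le n_a,\\
&0\le j_a\le n_a, && a\in A(T),\\
&\textstyle\sum_{a\in A(T)}j_a\le N.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-milp}
A vector $y$ extends to a solution $(j,y)$ of (\ref{milp}) if and only if there is an admissible $x$ with $y_a=\sum_i x(e_{a,i})$ for all $a$. In this case one can take
\begin{equation}\label{recover}
x(e_{a,i}):=\min\big\{\delta(e_{a,i}),\ \max\{0,\ y_a-U_a(i-1)\}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem-conc}, the first line of (\ref{milp}) says that $0\le y_a\le U_a(j_a)$. Given an admissible $x$, let $j_a$ be the number of its nonzero entries on edges with leaf count $a$. Then (\ref{milp}) holds. Conversely, suppose that (\ref{milp}) holds. Formula (\ref{recover}) fills the edges $e_{a,1},e_{a,2},\dots$ in turn until the amount $y_a$ is spent. Since $y_a\le U_a(j_a)$, it uses at most $j_a$ of them. \hb
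\end{proof}

\subsection{A $2^{O(d)}\poly(|I|)$ time algorithm}

We use the following result.

\begin{theorem}[Luo \cite{Luo}, Theorem 1.1]\label{thm-luo}
For a rational mixed-integer linear program with $d$ integer variables and encoding length $\ell$, a deterministic algorithm finds an optimal solution, or reports infeasibility or unboundedness, in $2^{O(d)}\poly(\ell)$ bit operations.
\end{theorem}

\begin{algorithm}
\caption{Solving (\textbf{SDIPTC$_{u1}$}) or (\textbf{MCSDIPTC$_{u1}$})}\label{alg}
\small
\begin{algorithmic}[1]
\REQUIRE A rooted tree $T$, vectors $w$ and $u$, an integer $N$, and a value $K$ or $D$.
\ENSURE An optimal vector $\tilde w$, or a report of infeasibility.
\STATE Compute all leaf counts, sort the edges of each leaf count by $\delta$, and compute the sums $U_a(i)$.
\IF{the problem is (\textbf{SDIPTC$_{u1}$})}
\STATE Maximize $\sum_a ay_a$ subject to (\ref{milp}) and $\sum_a y_a\le K$.
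\ELSE
\STATE Minimize $\sum_a y_a$ subject to (\ref{milp}) and $\sum_a ay_a\ge\Delta D$. If there is no solution, \textbf{return} ``infeasible''.
\ENDIF
\STATE Compute $x$ by (\ref{recover}) and \textbf{return} $\tilde w:=w+x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-time}
Algorithm \ref{alg} solves (\textbf{SDIPTC$_{u1}$}) and (\textbf{MCSDIPTC$_{u1}$}) in $2^{O(d(T))}\poly(|I|)$ time.
\end{theorem}
\begin{proof}
In the correspondence of Lemma \ref{lem-milp}, the cost is $\sum_ay_a$ and the increase of the SRD is $\sum_aay_a$. So the algorithm is correct. The programs in Lines 3 and 5 have $d(T)$ integer variables and polynomial length, and Theorem \ref{thm-luo} applies to them. The other lines take polynomial time. \hb
\end{proof}

Kannan's algorithm \cite{Kan} in place of Theorem \ref{thm-luo} gives the bound $d^{O(d)}\poly(|I|)$. None of the hardness results below depends on Theorem \ref{thm-luo}.

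\begin{corollary}\label{cor-easy}
Both problems can be solved in polynomial time on the following trees and on all their subdivisions:

(1) trees in which nodes of equal depth have equally many children, such as complete $k$-ary trees;

(2) trees in which every non-leaf node has two subtrees whose numbers of leaves differ by at most one.

\noindent On trees of height $h$ with $r$ leaves, they can be solved in $2^{O(\sqrt{rh})}\poly(|I|)$ time.
\end{corollary}
\begin{proof}
Subdividing an edge does not change $A(T)$. In case (1) the leaf counts form a chain under divisibility, so $d(T)\le 1+\log_2r$. In case (2) a node of depth $i$ has $\lfloor r/2^i\rfloor$ or $\lceil r/2^i\rceil$ leaves below it, so $d(T)\le2\lceil\log_2r\rceil$. Finally, on a tree of height $h$ we have $1+2+\dots+d(T)\le\sum_{e\in E}|L(e)|\le rh$, and thus $d(T)\le\sqrt{2rh}$. \hb
\end{proof}

\section{Hardness of the problems (SDIPTC$_{u1}$) and (MCSDIPTC$_{u1}$) on trees with many leaf counts}\label{sec3}

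An algorithm for either problem solves (\textbf{DEC}), so it suffices to consider the latter. We reduce from the following problem. Given nonnegative integers $\gamma_1,\dots,\gamma_m,\Gamma$ and a positive integer $R$, decide whether
\begin{equation}\label{ss}
\sum_{i=1}^m\gamma_iz_i=\Gamma,\qquad z\in\{0,1,\dots,R\}^m
\end{equation}
has a solution. For $R=1$ this is the $\NP$-complete problem Subset Sum with $m$ numbers \cite{GJ}.

We first show that a pair of leaf counts with suitable divisibility properties can represent one variable $z_i$. Then we prove that every large set of leaf counts contains many such pairs.

\subsection{A reduction based on separated pairs of leaf counts}

\begin{definition}\label{def-sep}
Let $q$ and $\rho$ be positive integers, and let $(a_i,a_i')$, $1\le i\le m$, be pairs of integers with $\rho/q<a_i<a_i'$. Put
$$b_i:=qa_i-\rho,\quad b_i':=qa_i'-\rho,\quad g_i:=\gcd(b_i,b_i'),\quad k_i:=\frac{b_i}{g_i},\quad k_i':=\frac{b_i'}{g_i}.$$
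Let $Q_i:=\lcm(b_i,b_i')$, and let $\bar Q_i$ be the least common multiple of the $Q_j$ with $j\ne i$ (which is $1$ if $m=1$). The pairs are \emph{$R$-separated} with respect to $(q,\rho)$ if
\begin{equation}\label{sep}
R\cdot\gcd(Q_i,\bar Q_i)<g_i,\qquad i=1,\dots,m.
\end{equation}
A tree \emph{carries} them if, for every $i$, it has at least $Rk_i$ edges with leaf count $a_i$ and at least $Rk_i'$ edges with leaf count $a_i'$.
\end{definition}

Every subfamily of a separated family is separated. Moreover, the $2m$ numbers $a_i,a_i'$ are distinct, since a number shared by pair $i$ and another pair would give $\gcd(Q_i,\bar Q_i)\ge g_i$.

Suppose that $T$ carries $m$ such pairs. Choose a set $E_i$ of $Rk_i$ edges with leaf count $a_i$ and a set $E_i'$ of $Rk_i'$ edges with leaf count $a_i'$. The sets $B_i:=E_i\cup E_i'$ are pairwise disjoint. For $e\in B_i$, write $b(e):=q|L(e)|-\rho\ge1$. Given an instance of (\ref{ss}), let
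$$\eta_i:=\frac{\gamma_ig_ib_ib_i'}{b_i'-b_i},\qquad G:=\Gamma+2\sum_{i=1}^m\eta_i,$$
$$Q:=\lcm(Q_1,\dots,Q_m),\qquad \Lambda:=(2G+1)Q.$$
We set $w:=0$ and
\begin{equation}\label{def-u}
u(e):=\begin{cases}\dfrac{\Lambda}{b(e)}+\dfrac{\eta_i}{b(e)^2},& e\in B_i,\ 1\le i\le m,\\[2mm] 0,&\text{otherwise,}\end{cases}
\end{equation}
\begin{equation}\label{def-KD}
K:=\Gamma+\sum_{i=1}^m u(E_i'),\qquad D_N:=\frac1q\Big(\rho K+\Lambda N+\sum_{i=1}^m\frac{R\eta_i}{g_i}\Big).
\end{equation}
These rational numbers can be computed in time polynomial in $n$ and in the lengths of $q,\rho,\gamma_1,\dots,\gamma_m,\Gamma$. They can be made integral by a common scaling.

The idea is as follows. If a unit of budget is priced at $\rho/q$, then fully upgrading any edge of $\bigcup_iB_i$ yields a net gain of almost exactly $\Lambda/q$. So the leader has to choose $N$ edges that use up the budget as exactly as possible. The first term of (\ref{def-u}) turns this into an equation between unit fractions, which (\ref{sep}) splits into $m$ independent equations. The second term carries the numbers $\gamma_i$.

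\begin{theorem}\label{thm-red}
For every positive integer $N$, the instance $(T,w,u,K,D_N,N)$ of (\textbf{DEC}) is feasible if and only if (\ref{ss}) has a solution $z$ with
\begin{equation}\label{card}
\sum_{i=1}^m\big(k_iz_i+k_i'(R-z_i)\big)=N.
\end{equation}
\end{theorem}
\begin{proof}
\textbf{(1) Two identities.} For $F\subseteq\bigcup_iB_i$, define
$$\sigma_i:=\sum_{e\in F\cap B_i}\frac1{b(e)}-\frac R{g_i},\qquad \tau_i:=\sum_{e\in F\cap B_i}\frac1{b(e)^2}-\frac R{g_ib_i'}.$$
We have $\sum_{e\in B_i}1/b(e)=2R/g_i$, and $R<g_i$ by (\ref{sep}). Hence
\begin{equation}\label{bounds}
|\sigma_i|\le R/g_i<1,\qquad |\tau_i|\le2.
\end{equation}
Since $u(E_i')=R\Lambda/g_i+R\eta_i/(g_ib_i')$, we obtain
\begin{equation}\label{id1}
u(F)-K=\Lambda\sum_i\sigma_i+\sum_i\eta_i\tau_i-\Gamma.
\end{equation}
Let $x$ be a vector that vanishes outside $F$. From $q|L(e)|=\rho+b(e)$ and $\sum_{e\in F}b(e)u(e)=\Lambda|F|+\sum_i\eta_i(\sigma_i+R/g_i)$, we get
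\begin{equation}\label{id2}
\begin{aligned}
q\Big(\sum_{e\in E}|L(e)|x(e)-D_N\Big)={}&\Lambda(|F|-N)+\sum_i\eta_i\sigma_i\\
&-\rho\big(K-x(F)\big)-\sum_{e\in F}b(e)\big(u(e)-x(e)\big).
\end{aligned}
\end{equation}

We say that $F$ \emph{represents} $z\in\{0,\dots,R\}^m$ if $|F\cap E_i|=k_iz_i$ and $|F\cap E_i'|=k_i'(R-z_i)$ for all $i$. In this case
\begin{equation}\label{rep}
\sigma_i=0,\qquad \eta_i\tau_i=\frac{\eta_iz_i}{g_i}\Big(\frac1{b_i}-\frac1{b_i'}\Big)=\gamma_iz_i.
\end{equation}

\textbf{(2) Sufficiency.} Let $z$ satisfy (\ref{ss}) and (\ref{card}). Choose a set $F$ that represents $z$, and let $x$ equal $u$ on $F$ and $0$ elsewhere. Then $|F|=N$. By (\ref{id1}) and (\ref{rep}), the cost is $u(F)=K$. By (\ref{id2}), the SRD is $D_N$.

\textbf{(3) Necessity.} Let $x$ be admissible, with cost at most $K$ and SRD at least $D_N$. Let $F$ be its support, so that $F\subseteq\bigcup_iB_i$ and $|F|\le N$. The numbers $K-x(F)$ and $u(e)-x(e)$ are nonnegative, and $\rho,b(e)\ge1$. Thus (\ref{id2}) gives
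\begin{equation}\label{key}
|u(F)-K|\le\big(K-x(F)\big)+\big(u(F)-x(F)\big)\le\Lambda(|F|-N)+\sum_i\eta_i\sigma_i.
\end{equation}

\textbf{(3.1)} By (\ref{bounds}), $\sum_i\eta_i\sigma_i\le G<\Lambda$. So (\ref{key}) forces $|F|=N$ and $|u(F)-K|\le G$.

\textbf{(3.2)} By (\ref{bounds}) we also have $|\sum_i\eta_i\tau_i-\Gamma|\le G$. Now (\ref{id1}) yields $|\sum_i\sigma_i|\le2G/\Lambda<1/Q$. Each $Q_i\sigma_i$ is an integer, so $Q\sum_i\sigma_i$ is an integer. Therefore $\sum_i\sigma_i=0$.

\textbf{(3.3)} Since $\sigma_i=-\sum_{j\ne i}\sigma_j$, both $Q_i\sigma_i$ and $\bar Q_i\sigma_i$ are integers. Hence $\gcd(Q_i,\bar Q_i)\,\sigma_i$ is an integer. Its absolute value is less than $1$ by (\ref{sep}) and (\ref{bounds}). So $\sigma_i=0$ for every $i$.

\textbf{(3.4)} The equation $\sigma_i=0$ reads $k_i'|F\cap E_i|+k_i|F\cap E_i'|=Rk_ik_i'$. As $k_i$ and $k_i'$ are coprime, $z_i:=|F\cap E_i|/k_i$ is an integer in $\{0,\dots,R\}$, and $F$ represents $z$. Then $|F|=N$ is (\ref{card}). The right-hand side of (\ref{key}) is now zero, so $u(F)=K$. By (\ref{id1}) and (\ref{rep}), $\sum_i\gamma_iz_i=\Gamma$. \hb
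\end{proof}

When we are free to choose the tree, separated pairs can be written down directly.

\begin{theorem}\label{thm-two}
Problem (\textbf{DEC}) is $\NP$-complete on trees of height two. An algorithm for these trees with running time $2^{o(d(T))}\poly(|I|)$ or $2^{o(\sqrt{n/\log n})}\poly(|I|)$ would solve Subset Sum with $m$ numbers in time $2^{o(m)}$ times a polynomial.
\end{theorem}
\begin{proof}
The problem is in $\NP$, because it becomes a linear program once the set of upgraded edges is fixed.

Let $p_1,\dots,p_m$ be the first $m$ primes larger than $2R$. Take $q=\rho=1$ and $(a_i,a_i'):=(p_i+1,2p_i+1)$. Then $g_i=p_i$, $k_i=1$, $k_i'=2$ and $\gcd(Q_i,\bar Q_i)\le2$, so the pairs are $R$-separated. For each $i$, give the root $R$ children with $p_i+1$ leaves each and $2R$ children with $2p_i+1$ leaves each. This tree has height two, carries the pairs, and has $d(T)=2m+1$.

Let $R=1$. Then $n=O(m^2\log m)$, and (\ref{card}) reads $\sum_iz_i=2m-N$. Given a Subset Sum instance, double its size by adding zeros, and let $m$ be the new size. It is solvable if and only if it has a solution with $\sum_iz_i=m/2$. So Theorem \ref{thm-red} with $N=3m/2$ is a many-one reduction, and the statements on running times follow from the values of $d(T)$ and $n$. \hb
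\end{proof}

By comparison, Corollary \ref{cor-easy} gives the time $2^{O(\sqrt n)}\poly(|I|)$ on these trees. The case of general $R$ explains why integer programming appears in Algorithm \ref{alg}. The tree above has $\poly(m,R)$ edges. So, by trying every $N$, any $2^{O(d)}\poly(|I|)$ algorithm solves the integer program (\ref{ss}) in time $2^{O(m)}$ times a polynomial in $R$ and the input length.

The hardness is weak. For integer data and fixed $j$, the program in Line 3 has an integral optimal $y$, found greedily. Hence dynamic programming over the leaf counts, with the number of edges used and the budget spent as its state, solves (\textbf{SDIPTC$_{u1}$}) in time polynomial in $|I|$ and $K$.

\subsection{Finding separated pairs in an arbitrary set of leaf counts}

A prescribed set of leaf counts may be very sparse, and need not contain any pair $(p+1,2p+1)$. We use the freedom to choose $q$ and $\rho$ instead. For a random $\rho$, many of the numbers $qa-\rho$ are products of a small prime and a large prime. Two such numbers with the same small prime form a pair, and the large primes turn out to be distinct automatically.

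\begin{lemma}\label{lem-pairs}
There is an absolute constant $c_0>0$ with the following property. Given $M\ge3$ and $A\subseteq\{1,\dots,M\}$, one can find in deterministic $\poly(M)$ time positive integers $q,\rho\le M^2$ and at least $\lfloor c_0|A|/\ln^6M\rfloor$ pairs of elements of $A$ that are $1$-separated with respect to $(q,\rho)$ and satisfy $k_i\le a_i$ and $k_i'\le a_i'$.
\end{lemma}
\begin{proof}
By the prime number theorem, there is an integer $\xi_0\ge4$ such that $[\xi,2\xi)$ contains at least $\xi/(2\ln\xi)$ primes for every real $\xi\ge\xi_0$. Let $c_0:=\min\{10^{-6},1/(192\xi_0)\}$ and $\lambda:=\ln M>1$. We may assume that $|A|\ge\lambda^6/c_0$, since otherwise no pair is required.

\textbf{(1) Choice of $q$.} At most $1+\lambda/\ln(5/4)\le6\lambda$ intervals of the form $[(5/4)^j,(5/4)^{j+1})$ cover $[1,M]$. Let $A'$ be the largest intersection of $A$ with one of them, and put $\kappa:=|A'|$ and $a_0:=\min A'$. Then
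\begin{equation}\label{narrow}
\kappa\ge\frac{|A|}{6\lambda},\qquad |a-a'|<\frac{a_0}4\quad\text{for all }a,a'\in A'.
\end{equation}
Let $q$ be the power of two with
\begin{equation}\label{def-q}
\frac{\kappa}{32\lambda}<q\le\frac{\kappa}{16\lambda}.
\end{equation}
Then $M\ge q>|A|/(192\lambda^2)\ge\xi_0$. Also $a_0/4>\kappa-1\ge16q-1>2q$. Let $\mathcal P$ be the set of primes in $[q,2q)$. They are all odd, and $|\mathcal P|\ge q/(2\ln q)$.

For a given $\rho\in\{1,\dots,qa_0\}$, we say that $p\in\mathcal P$ \emph{hits} $a\in A'$ if
$$qa-\rho=pk\quad\text{for some prime $k$ with } a/4<k<a.$$
We call $k$ the \emph{cofactor}. Choose $\rho$ and $p$ independently and uniformly, and let $X$ be the number of elements of $A'$ that $p$ hits.

\textbf{(2) The first moment.} Fix $p$ and $a$, and put $\xi:=qa/(2p)$. Then $a/4<\xi<a/2$, and in particular $\xi_0\le\xi\le M$. Let $k$ be a prime in $[\xi,2\xi)$. Then $a/4<k<a$, and the integer $qa-pk$ lies in $(0,qa/2]\subseteq(0,qa_0]$. So it is a value of $\rho$ for which $p$ hits $a$. There are at least $\xi/(2\ln\xi)\ge a_0/(8\lambda)$ such primes. Thus $p$ hits $a$ with probability at least $1/(8q\lambda)$, and by (\ref{def-q})
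\begin{equation}\label{m1}
\EE[X]\ge\frac{\kappa}{8q\lambda}\ge2.
\end{equation}

\textbf{(3) The second moment.} Fix distinct $a,a'\in A'$. If $p$ hits both, then $p$ divides $q(a-a')$, and hence divides $a-a'$. Since $|a-a'|<M$, at most $\lambda/\ln q$ primes of $\mathcal P$ have this property. For each of them, $\rho$ must be congruent to $qa$ modulo $p$. This holds for at most $\lceil qa_0/p\rceil\le a_0$ of the $qa_0$ values of $\rho$. Summing over all ordered pairs, we obtain
\begin{equation}\label{m2}
\EE[X(X-1)]\le\kappa^2\cdot\frac{\lambda}{|\mathcal P|\ln q}\cdot\frac1q\le\frac{2\lambda\kappa^2}{q^2}\le2048\lambda^3.
\end{equation}

\textbf{(4) Choice of $\rho$.} Let $Z:=\max\{X-1,0\}$. Then $\EE[Z]\ge1$ by (\ref{m1}), and $Z^2\le X(X-1)$. The Cauchy--Schwarz inequality and (\ref{m2}) give
$$\Pr[X\ge2]=\Pr[Z>0]\ge\frac{\EE[Z]^2}{\EE[Z^2]}\ge\frac1{2048\lambda^3}.$$
So for some $\rho$, the number $m$ of primes in $\mathcal P$ that hit at least two elements satisfies
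$$m\ge\frac{|\mathcal P|}{2048\lambda^3}\ge\frac{q}{4096\lambda^4}\ge\frac{|A|}{786432\,\lambda^6}\ge\frac{c_0|A|}{\lambda^6}.$$
We find a value of $\rho$ that maximizes $m$ by testing all $qa_0\le M^2$ values with trial division. Let $p_1,\dots,p_m$ be the corresponding primes, and let $a_i<a_i'$ be two elements hit by $p_i$.

\textbf{(5) The pairs are separated.} Every cofactor exceeds $a_0/4>2q$, so it is odd and does not belong to $\mathcal P$. Hence an element is hit by at most one prime, and the $2m$ chosen elements are distinct. If two distinct elements $a,a'$ had the same cofactor $k$, then $k$ would divide $q(a-a')$ and thus $a-a'$. This contradicts (\ref{narrow}).

Therefore the $m$ primes $p_i$ and the $2m$ cofactors are $3m$ distinct primes. It follows that $g_i=p_i>1=\gcd(Q_i,\bar Q_i)$, which is (\ref{sep}) for $R=1$. Finally, $k_i$ and $k_i'$ are the cofactors of $a_i$ and $a_i'$, so $k_i<a_i$ and $k_i'<a_i'$. \hb
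\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Given any rooted tree $T$ with $n\ge3$ edges and any Subset Sum instance with
$$1\le m\le\frac{c_0\,f(T)}{\ln^6n}$$
numbers, one can compute in polynomial time vectors $w,u$ on $T$ and values $K,D_1,\dots,D_n$ with the following property. The Subset Sum instance is solvable if and only if the instance $(T,w,u,K,D_N,N)$ of (\textbf{DEC}) is feasible for some $N\in\{1,\dots,n\}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem-pairs} with $M=n$ to the set of frequent leaf counts, and keep $m$ of the pairs. We have $k_i\le a_i\le n_{a_i}$ and $k_i'\le a_i'\le n_{a_i'}$, so $T$ carries them with $R=1$. For every $z\in\{0,1\}^m$, the left-hand side of (\ref{card}) lies between $1$ and $n$. The claim follows from Theorem \ref{thm-red}. \hb
\end{proof}

\subsection{Subdivisions and random trees}

The repetitions required by Theorem \ref{thm-main} can be produced without changing how the tree branches.

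\begin{corollary}\label{cor-sub}
Every rooted tree $T$ with $n\ge3$ edges has a subdivision $T^*$ with at most $n^2$ edges, computable in polynomial time, such that $f(T^*)=d(T^*)=d(T)$. On $T^*$, Theorem \ref{thm-main} applies to all Subset Sum instances with at most $c_0\,d(T)/(64\ln^6n)$ numbers.
\end{corollary}
\begin{proof}
For each $a\in A(T)$, replace one edge with leaf count $a$ by a path of $a$ edges. This adds at most $n(n-1)$ edges and makes every leaf count frequent. It remains to note that $\ln^6(n^2)=64\ln^6n$. \hb
\end{proof}

For a class $\mathcal C$ of rooted trees, let $d_{\mathcal C}(n)$ be the largest value of $d(T)$ over the trees in $\mathcal C$ with at most $n$ edges.

\begin{theorem}\label{thm-class}
Let $\mathcal C$ be closed under subdividing edges, and consider the problems (\textbf{SDIPTC$_{u1}$}) and (\textbf{MCSDIPTC$_{u1}$}) on $\mathcal C$.

(1) If $d_{\mathcal C}(n)=O(\log n)$, they can be solved in polynomial time.

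(2) If $d_{\mathcal C}(n)=n^{o(1)}$, they are not $\NP$-hard, unless every problem in $\NP$ can be solved in time $2^{\ell^{o(1)}}$ on inputs of length $\ell$.

(3) Suppose that, for some $\varepsilon>0$ and all large $n$, a tree $T\in\mathcal C$ with at most $n$ edges and $d(T)\ge n^\varepsilon$ can be constructed in $\poly(n)$ time. Then they are $\NP$-hard under Turing reductions.
\end{theorem}
\begin{proof}
Parts (1) and (2) follow from Theorem \ref{thm-time}. For (3), take a Subset Sum instance with $m$ numbers, where we may assume that $m$ is large, and let $n:=m^{\lceil2/\varepsilon\rceil}$. Construct $T$ and its subdivision $T^*\in\mathcal C$. Since $m\le n^{\varepsilon/2}\le c_0n^\varepsilon/(64\ln^6n)$, Corollary \ref{cor-sub} decides the instance by at most $n^2$ instances of (\textbf{DEC}) on $T^*$. \hb
\end{proof}

We finish by showing that the balanced trees of Corollary \ref{cor-easy} are exceptional. Let $\mathcal B_r$ be the set of ordered rooted trees with $r$ leaves in which every non-leaf node has two children. These trees have $n=2r-2$ edges.

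\begin{theorem}\label{thm-random}
All but a fraction $O(r^{-1/6})$ of the trees $T\in\mathcal B_r$ satisfy $f(T)\ge\lfloor r^{1/3}\rfloor$. On each such tree, Theorem \ref{thm-main} applies to all Subset Sum instances with at most $c_0\lfloor r^{1/3}\rfloor/\ln^6(2r)$ numbers.
\end{theorem}
\begin{proof}
We use a standard moment computation for subtree counts. The number $\theta_j:=|\mathcal B_j|$ is a Catalan number, and
$$\theta_j=\pi^{-1/2}\,4^{j-1}j^{-3/2}\big(1+O(1/j)\big).$$
Let $r$ be large, let $T$ be uniform in $\mathcal B_r$, and let $1\le a\le r^{1/3}$. Then $n_a$ is the number of nodes whose subtree has exactly $a$ leaves, and any two such subtrees are disjoint. By contracting one or two marked subtrees to marked leaves, we obtain
$$\EE[n_a]=\frac{\theta_a\,(r-a+1)\,\theta_{r-a+1}}{\theta_r},$$
$$\EE[n_a(n_a-1)]=\frac{\theta_a^2\,(r-2a+2)(r-2a+1)\,\theta_{r-2a+2}}{\theta_r}.$$
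Put $\mu_a:=r\theta_a4^{1-a}=\Theta(ra^{-3/2})$. Uniformly in $a$, the two expectations equal $\mu_a(1+O(a/r))$ and $\mu_a^2(1+O(a/r))$, respectively. So the variance of $n_a$ is $O(\mu_a+\mu_a^2a/r)$, and Chebyshev's inequality gives
$$\Pr\big[n_a<\EE[n_a]/2\big]=O(1/\mu_a+a/r)=O(a^{3/2}/r).$$
The sum of these probabilities over $a\le r^{1/3}$ is $O(r^{-1/6})$. Since $\EE[n_a]/2=\Omega(r^{1/2})$ exceeds $a$, all $a\le r^{1/3}$ are frequent with probability $1-O(r^{-1/6})$. \hb
\end{proof}

\section{An example of the reduction}\label{sec4}

\begin{example}
Consider the equation $2z_1+4z_2=4$ with $R=1$. Take $q=\rho=1$ and the pairs $(4,7)$ and $(6,11)$, which come from the primes $3$ and $5$. The root has six children, with $4,7,7,6,11,11$ leaves. We get $\eta_1=36$, $\eta_2=200$, $G=476$, $Q=30$ and $\Lambda=28590$. Table \ref{tab2} lists the upper bounds (\ref{def-u}) on the six edges at the root. By (\ref{def-KD}), $K=15258$ and $D_3=101080$.
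\end{example}

\begin{table}[htbp]
\centering
\caption{The edges that can be upgraded in the example.}\label{tab2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Set & $E_1$ & $E_1'$ & $E_2$ & $E_2'$\\ \hline
Number of edges & 1 & 2 & 1 & 2\\ \hline
$|L(e)|$ & 4 & 7 & 6 & 11\\ \hline
$b(e)$ & 3 & 6 & 5 & 10\\ \hline
$u(e)$ & 9534 & 4766 & 5726 & 2861\\ \hline
\end{tabular}
\end{table}

Let $N=3$. By steps (3.1) and (3.2) in the proof of Theorem \ref{thm-red}, a feasible solution upgrades three edges whose values $1/b(e)$ add up to $\frac13+\frac15$. There are two ways to do so.

(1) The sum $\frac13+\frac1{10}+\frac1{10}$ represents $z=(1,0)$. Upgrading these edges fully costs $15256$ and gives the SRD $101078<D_3$.

(2) The sum $\frac16+\frac16+\frac15$ represents $z=(0,1)$. Upgrading these edges fully costs $15258=K$ and gives the SRD $101080=D_3$.

Thus the only feasible upgrade corresponds to the only solution of the equation.

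\section{Conclusion and further research}\label{sec5}

Under the unit $l_1$ norm, the difficulty of SRD interdiction with a cardinality constraint depends on the shape of the tree. With $d$ distinct leaf counts, both problems can be solved in $2^{O(d)}\poly(|I|)$ time, while a subdivision of the same tree encodes Subset Sum with $\Omega(d/\log^6n)$ numbers. Complete binary trees are easy, whereas the class of trees of height two and almost all binary trees are hard. In knapsack terms, the cardinality constrained continuous knapsack problem remains hard for any prescribed set of polynomially bounded integer ratios, provided that it has polynomially many elements and that each ratio $a$ is available on $a$ items.

Two questions remain open. First, Theorem \ref{thm-main} counts only frequent leaf counts. Theorem \ref{thm-two} shows that frequency is not necessary for hardness, but we do not know whether Theorem \ref{thm-class}(3) holds without closure under subdivision. Second, we do not know the complexity under the unit $l_2$ norm. There, the upper bounds that give all edges the same net gain are in general quadratic irrationals, so the divisibility argument of Theorem \ref{thm-red} does not apply.

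\end{document}
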